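# A one-potential proof of the regret bound for differentially private online aggregative games with time-varying constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the privacy-preserving projected tracking algorithm of [1] for online aggregative games. The setting is that of [1]: strongly monotone games with bounded Lipschitz gradients, compact convex time-varying constraints, and connected graphs with doubly stochastic weights. We prove the dynamic regret bound of [1] by adding three one-step inequalities and telescoping a single potential. The resulting estimate is explicit and covers equilibria on the boundary of the constraint set. It also shows that slow variation of the constraint sets is unnecessary for sublinear regret, provided that the problem constants stay bounded and the equilibria and aggregation maps vary slowly. A short proof of the per-round privacy guarantee is included.

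## 1. Introduction

In an aggregative game, a player's cost is determined by its own action and by an average of contributions from all players. On a network, this average has to be estimated by exchanging messages with neighbors [2]. The messages may reveal the cost functions, which has motivated private algorithms for offline games [3] and online games [4,5].

The article [1] allows the costs, aggregation maps, constraint sets and graphs all to change with time. Its main result, [1, Theorem 2], bounds the expected dynamic regret of projected gradient play with Gaussian noise. The proof rests on four lemmas. It imports a mixing estimate for products of weight matrices, expands the tracking recursion back to time zero, and rearranges double sums to bound the cumulative tracking error. This bound is then inserted into a second summation, whose cross terms are estimated one at a time. We know of no other proof of that theorem.

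The closest earlier analyses concern cooperative aggregative optimization. Li, Yi and Xie [6] treat fixed constraint sets and also expand the tracking recursion. Carnevale, Camisa and Notarstefano [7] allow moving constraints on a fixed graph. They combine four one-step lemmas into a three-dimensional comparison system, whose stability requires a small gain. Tracking of moving equilibria without an aggregate estimator is studied in [8,9].

Here the action error and the tracking error are placed in one potential, so that no cumulative tracking estimate or stability analysis is needed. The contributions are as follows.

(1) We prove [1, Theorem 2] for every positive non-increasing step-size sequence. The proof consists of one elementary lemma on averaging, three one-step inequalities and one telescoping sum. Measuring actions relative to the moving equilibrium makes its drift enter the projection inequality through a single inner product.

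(2) The same argument replaces the Hausdorff variation of the constraints by a quantity that is never larger and is controlled by the equilibrium drift and the step-size. The slow-variation hypothesis [1, Assumption 4] can therefore be dropped.

The individual tools are classical. The projection inequality with a moving comparator follows Zinkevich [10], and potential-function proofs are surveyed in [11]. A one-step tracking recursion appears in [7, Lemma 3]. Using the negative square in the projection inequality to pay for movement is familiar from optimistic online learning [12]. Our contribution is their combination for this algorithm.

Section 2 gives the setting, and Section 3 proves the privacy and regret results. Section 4 presents a Nash–Cournot example, and Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $P_X$ for the projection onto a closed convex set $X$, and $\otimes$ for the Kronecker product. The all-ones vector is $\mathbf 1$. Dropping a player index denotes stacking, as in $x_t=\mathrm{col}(x_{1,t},\dots,x_{N,t})$. For a real sequence $(a_t)$, put $\hat a_T=\max_{0\le t\le T}a_t$.

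## 2. Preliminaries and problem description

### 2.1. Online aggregative games

There are $N$ players. At time $t\ge0$, player $i$ chooses $x_{i,t}\in X_{i,t}\subseteq\mathbb R^{n_i}$ and pays $f_{i,t}(x_{i,t},\tau_t(x_t))$, where
$$\tau_t(x)=\frac1N\sum_{j=1}^N\psi_{j,t}(x_j)\in\mathbb R^m .$$
Put $X_t=\prod_iX_{i,t}$ and $n=\sum_in_i$. The sequences of games and graphs are deterministic.

**Definition 1 (Nash equilibrium).** A point $x_t^*\in X_t$ is a Nash equilibrium if, for each $i$, the action $x^*_{i,t}$ minimizes $a\mapsto f_{i,t}(a,\tau_t(a,x^*_{-i,t}))$ over $X_{i,t}$.

### 2.2. Differential privacy

Two families of time-$t$ costs are *adjacent* if they differ in one player's cost only. As in [1], privacy is required round by round, and the output of round $t$ is the noisy gradient $g_t$ defined in Section 3.

**Definition 2 (Differential privacy).** The algorithm is $(\epsilon_t,\delta_t)$-differentially private at time $t$ if, given the same history before time $t$, the laws $\mathbb P_1,\mathbb P_2$ of $g_t$ under any two adjacent families satisfy
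$$\mathbb P_1(A)\le e^{\epsilon_t}\mathbb P_2(A)+\delta_t\quad\text{for every Borel set }A.$$

### 2.3. Graph theory

At time $t$ the players communicate over a graph with nonnegative weight matrix $W_t=[w_{ij}(t)]$. For $i\ne j$, the weight $w_{ij}(t)$ is positive exactly when $i$ and $j$ are neighbors.

**Assumption 1.** Every graph is undirected and connected, and every $W_t$ is doubly stochastic. For a fixed $\lambda\in(0,1)$, all diagonal entries and all positive entries of $W_t$ are at least $\lambda$.

The following fact is standard; see [13] for quantitative versions.

**Lemma 1.** Under Assumption 1, there is $\rho=\rho(N,\lambda)\in[0,1)$ such that $\|(W_t\otimes I_m)z\|\le\rho\|z\|$ for all $t$ and all $z\in(\mathbb R^m)^N$ with $\sum_iz_i=0$.

**Proof.** It suffices to treat $m=1$ and $N\ge2$. For an admissible matrix $W$, convexity gives
$$\|Wz\|^2\le\sum_{i,j}w_{ij}z_j^2=\|z\|^2 .$$
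Since $w_{ii}>0$, equality forces $z_i=z_j$ along every edge, and hence $z=0$. The admissible matrices form a finite union of compact sets, one for each graph. The maximum of $\|Wz\|$ over these matrices and over unit vectors with zero sum is therefore attained, and it is less than $1$. □

### 2.4. Problem description

The gradient of player $i$ at an aggregate value $y$, and the pseudogradient, are
$$F_{i,t}(a,y)=\nabla_1f_{i,t}(a,y)+\tfrac1N\nabla\psi_{i,t}(a)\nabla_2f_{i,t}(a,y),\qquad F_t(x)=\mathrm{col}\big(F_{i,t}(x_i,\tau_t(x))\big)_{i=1}^N .$$
The quantity to be bounded is the expected dynamic regret
$$R_{i,T}=\sum_{t=1}^T\mathbb E\big[f_{i,t}(x_{i,t},\tau_t(x_{i,t},x^*_{-i,t}))-f_{i,t}(x^*_{i,t},\tau_t(x_t^*))\big].$$

**Assumption 2.** Each $X_{i,t}$ is nonempty, compact and convex, with diameter at most $C_t$, where $C_t>0$.

**Assumption 3.** There are positive constants $B_t,E_t,L,\mu$ such that, for all $i$ and $t$:

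1. $f_{i,t}$ and $\psi_{i,t}$ are continuously differentiable;
2. $\|F_{i,t}(a,y)\|\le B_t$ and $\|\nabla\psi_{i,t}\|\le E_t$;
3. $\|F_{i,t}(a,y)-F_{i,t}(a,y')\|\le L\|y-y'\|$;
4. $\langle F_t(x)-F_t(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for $x,x'\in X_t$.

We need these bounds on the same domains on which [1] uses them. Thus $a\in X_{i,t}$, and $y,y'$ range over the true aggregates and the possible values of the estimate $y_{i,t}$ defined below. The bound on $\nabla\psi_{i,t}$ holds on the convex hull of $X_{i,t-1}\cup X_{i,t}$.

A continuous strongly monotone map on a nonempty closed convex set has exactly one solution of its variational inequality [14, Theorem 2.3.3]. Monotonicity also makes each cost convex in the player's own action, so $x_t^*$ exists and is unique. We use only its first-order condition
$$\langle F_t(x_t^*),x-x_t^*\rangle\ge0\qquad(x\in X_t).\tag{1}$$

The changes of the equilibrium, the aggregation maps and the constraints are measured by
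$$\theta_t=\|x^*_{t+1}-x^*_t\|,\qquad \eta_t=\sum_i\max_{a\in X_{i,t}}\|\psi_{i,t+1}(a)-\psi_{i,t}(a)\|,\qquad \gamma_t=\sum_i\max_{a\in X_{i,t}}\operatorname{dist}(a,X_{i,t+1}).$$
Put $\Theta_T=\sum_{t=1}^T\theta_t$. The summands of $\gamma_t$ are one-way Hausdorff distances. Assumption 4 of [1] requires $\sum_{t\le T}\gamma_t$ to be sublinear, and we do not impose it.

## 3. Main results

We analyze the algorithm of [1] without modification.

**Algorithm 1 ([1]).** Fix positive non-increasing step-sizes $\beta_t$ and a point $x_0\in X_0$, and set $y_0=\psi_0(x_0)$. Draw independent noises $\omega_t\sim\mathcal N(0,\sigma_t^2I_n)$, and for $t\ge0$ set
$$g_{i,t}=F_{i,t}(x_{i,t},y_{i,t})+\omega_{i,t},$$
$$x_{t+1}=P_{X_{t+1}}[x_t-\beta_tg_t],\tag{2}$$
$$y_{t+1}=(W_t\otimes I_m)y_t+\psi_{t+1}(x_{t+1})-\psi_t(x_t).\tag{3}$$

### 3.1. Privacy analysis

The first result is [1, Theorem 1], an instance of the Gaussian mechanism [15, Theorem A.1]. We give the one-sided tail argument, as in [16].

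**Theorem 1.** Consider cost families satisfying Assumption 3(2). If $\epsilon_t\in(0,1)$, $\delta_t\in(0,1/2]$ and
$$\sigma_t^2=8B_t^2\ln(1.25/\delta_t)/\epsilon_t^2,$$
then Algorithm 1 is $(\epsilon_t,\delta_t)$-differentially private at time $t$.

**Proof.** Put $c=\sqrt{2\ln(1.25/\delta_t)}>1$. Given the history, $\mathbb P_1$ and $\mathbb P_2$ are Gaussian with covariance $\sigma_t^2I_n$. Their means are at distance $r\sigma_t\le2B_t$, so $r\le\epsilon_t/c$. We may assume $r>0$.

Under $\mathbb P_1$, the log-likelihood ratio $\ell=\ln(d\mathbb P_1/d\mathbb P_2)$ has the law of $rZ+r^2/2$, where $Z\sim\mathcal N(0,1)$. Since $\mathbb P(Z>u)\le\frac12e^{-u^2/2}$ for $u\ge0$,
$$\mathbb P_1(\ell>\epsilon_t)\le\mathbb P\Big(Z>c-\frac1{2c}\Big)\le\tfrac12e^{(1-c^2)/2}=\frac{\sqrt e}{2.5}\,\delta_t<\delta_t .$$
Finally, $\mathbb P_1(A)\le e^{\epsilon_t}\mathbb P_2(A)+\mathbb P_1(\ell>\epsilon_t)$. □

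### 3.2. Regret analysis

For a horizon $T\ge1$, define
$$D=\sqrt N\,\hat C_T,\qquad G=(N\hat B_T^2+n\hat\sigma_T^2)^{1/2},\qquad K=\frac{LD}{1-\rho},\qquad M=K\hat E_T .$$
Let $z_t=y_t-\mathbf 1\otimes\tau_t(x_t)$ be the tracking error, and put
$$\tilde\gamma_t=\min\{\gamma_t,\ \theta_t+M\beta_t/2\}.$$

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 satisfies $R_{i,T}\le\hat B_T\sqrt{TS_T/\mu}$ for every player $i$ and every $T\ge1$, where
$$S_T=K\,\mathbb E\|z_1\|+\frac{D^2+2D\Theta_T}{2\beta_T}+\sum_{t=1}^T\Big[\Big(\frac{G^2}2+MG\Big)\beta_t+M\tilde\gamma_t+K\eta_t\Big].\tag{4}$$
In particular, the bound of [1, Theorem 2] holds:
$$\begin{aligned}R_{i,T}=\mathcal O\Big(\hat B_TT^{\frac12}\Big[&\frac{\hat C_T^2+\Theta_T^2}{\beta_T}+\big(\hat B_T^2+\hat\sigma_T^2+\hat C_T\hat E_T\hat B_T+\hat C_T\hat\sigma_T\big)\sum_{t=1}^T\beta_t+\hat C_T\hat E_T\sum_{t=1}^T\gamma_t\\&+\hat C_T\sum_{t=1}^T\eta_t+\hat C_T\hat E_T\hat B_T\hat\sigma_T\sum_{t=1}^T\beta_{t-1}+\Big(\hat B_T+\frac{\hat\sigma_T+\hat C_T}{\beta_T}\Big)\Theta_T\Big]^{\frac12}\Big).\end{aligned}\tag{5}$$
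The implied constant depends only on $N,n,\lambda,L,\mu$ and the data of rounds $0$ and $1$.

**Proof.** We may let round $T+1$ repeat the game and step-size of round $T$, since this leaves $R_{i,T}$ unchanged and does not increase $S_T$. Then $p_t=x_t-x_t^*$ satisfies $\|p_t\|\le D$ for all $t\le T+1$. Put $s_t=\|p_{t+1}-p_t\|$ and define the potential
$$V_t=\frac{\|p_t\|^2-D^2}{2\beta_t}+K\|z_t\| .$$
The next three inequalities hold for $1\le t\le T$ and every realization of the noise.

*Monotonicity.* By (1) and Assumption 3(4), and then by Assumption 3(3),
$$\mu\|p_t\|^2\le\langle F_t(x_t),p_t\rangle\le\langle g_t-\omega_t,p_t\rangle+LD\|z_t\| .\tag{6}$$

*Projection.* Since $x^*_{t+1}\in X_{t+1}$, the optimality condition for (2) gives $\langle x_{t+1}-x_t+\beta_tg_t,\,p_{t+1}\rangle\le0$. Replacing $x_{t+1}-x_t$ by $p_{t+1}-p_t$ changes the left side by at most $D\theta_t$. We also have
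$$2\langle p_{t+1}-p_t,p_{t+1}\rangle=\|p_{t+1}\|^2-\|p_t\|^2+s_t^2,\qquad \langle g_t,p_t\rangle\le\langle g_t,p_{t+1}\rangle+\|g_t\|s_t .$$
Hence
$$\langle g_t,p_t\rangle\le\frac{\|p_t\|^2-\|p_{t+1}\|^2}{2\beta_t}+\frac{D\theta_t}{\beta_t}+\|g_t\|s_t-\frac{s_t^2}{2\beta_t}.\tag{7}$$

*Tracking.* The update (3) preserves $\sum_i(y_{i,t}-\psi_{i,t}(x_{i,t}))=0$. Thus $z_t=\Pi y_t$, where $\Pi$ is the orthogonal projection onto $\{z:\sum_iz_i=0\}$. Double stochasticity makes $\Pi$ commute with $W_t\otimes I_m$. Applying $\Pi$ to (3) and using Lemma 1 gives
$$\|z_{t+1}\|\le\rho\|z_t\|+\hat E_T\|x_{t+1}-x_t\|+\eta_t .\tag{8}$$

*Telescoping.* Add (6), (7) and $K$ times (8), noting that $LD+K\rho=K$. Because $\|p_{t+1}\|\le D$ and $\beta_{t+1}\le\beta_t$, we obtain
$$\mu\|p_t\|^2+\langle\omega_t,p_t\rangle\le V_t-V_{t+1}+\frac{D\theta_t}{\beta_t}+K\eta_t+Q_t,\tag{9}$$
where $Q_t=\|g_t\|s_t-s_t^2/(2\beta_t)+M\|x_{t+1}-x_t\|$.

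The displacement $\|x_{t+1}-x_t\|$ is at most $\beta_t\|g_t\|+\gamma_t$, by nonexpansiveness and comparison with $P_{X_{t+1}}[x_t]$. It is also at most $s_t+\theta_t$. Insert either bound and use $us_t-s_t^2/(2\beta_t)\le\beta_tu^2/2$, with $u=\|g_t\|$ or $u=\|g_t\|+M$ respectively. This yields
$$Q_t\le\tfrac12\beta_t\|g_t\|^2+M\beta_t\|g_t\|+M\tilde\gamma_t .$$

The noise $\omega_t$ is centered and independent of $(x_t,y_t)$. Therefore $\mathbb E\langle\omega_t,p_t\rangle=0$ and $(\mathbb E\|g_t\|)^2\le\mathbb E\|g_t\|^2\le G^2$. Since $V_1-V_{T+1}\le K\|z_1\|+D^2/(2\beta_T)$, summing (9) and taking expectations gives
$$\mu\sum_{t=1}^T\mathbb E\|p_t\|^2\le S_T .$$
The function $a\mapsto f_{i,t}(a,\tau_t(a,x^*_{-i,t}))$ is $B_t$-Lipschitz on $X_{i,t}$. By the Cauchy–Schwarz inequality,
$$R_{i,T}\le\hat B_T\sum_{t=1}^T\mathbb E\|p_t\|\le\hat B_T\sqrt{TS_T/\mu}.$$

To read off (5), use $\tilde\gamma_t\le\gamma_t$ together with $D,K=\mathcal O(\hat C_T)$ and $G=\mathcal O(\hat B_T+\hat\sigma_T)$. The initial term is $\mathcal O(\hat C_T^2/\beta_T)$ because $\hat C_T/\beta_T\ge C_0/\beta_0$. The term $\hat C_T\hat E_T\hat\sigma_T\beta_t$ is at most $B_0^{-1}\hat C_T\hat E_T\hat B_T\hat\sigma_T\beta_{t-1}$. Every other term of (4) occurs in (5). □

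**Remark 1.** The proof in [1] uses $F_t(x_t^*)=0$, which can fail when a constraint is active. Inequality (6) needs only (1), so boundary equilibria are covered. Formula (4) also shows that the terms $\Theta_T^2/\beta_T$, $\hat B_T\Theta_T$ and $\hat\sigma_T\Theta_T/\beta_T$ can be deleted from (5).

**Corollary 1.** Let Assumptions 1–3 hold with $B_t,C_t,E_t,\sigma_t$ bounded in $t$. Take $\beta_0=1$ and $\beta_t=t^{-\zeta}$ for $t\ge1$, where $\zeta\in(0,1)$, and put $H_T=\sum_{t=1}^T\eta_t$. Then
$$R_{i,T}=\mathcal O\Big(T^{1-\zeta/2}+T^{(1+\zeta)/2}\sqrt{1+\Theta_T}+\sqrt{TH_T}\Big).$$
In particular, the regret is sublinear if $\Theta_T=o(T^{1-\zeta})$ and $H_T=o(T)$, whatever the values of $\gamma_t$.

**Proof.** Inserting $\tilde\gamma_t\le\theta_t+M\beta_t/2$ into (4) gives $S_T=\mathcal O(T^\zeta(1+\Theta_T)+T^{1-\zeta}+H_T)$. □

**Remark 2.** In [1, Corollary 1], the sums of $\gamma_t$ and $\eta_t$ are displayed outside the square root. That form does not follow from (5) by substitution, and we do not claim it in general. It does follow from Corollary 1 when $H_T=\mathcal O(T^\zeta)$, which is the regime considered in [1, Remark 16].

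## 4. A Nash–Cournot example

Let $N$ firms have $\psi_{i,t}(a)=a$ and $f_{i,t}(a,y)=a(y-1-1/N)$. Let $X_{i,t}=[0,2]$ for even $t$ and $X_{i,t}=[0,1]$ for odd $t$. Then
$$F_t(x)=\tfrac1N(I+\mathbf 1\mathbf 1^{\mathsf T})(x-\mathbf 1),$$
so we may take $\mu=1/N$ and $L=E_t=1$, and $x_t^*=\mathbf 1$ for all $t$. Under Assumption 1, inequality (8) bounds the estimates $y_t$ uniformly. Its derivation does not involve $B_t$, so $B_t$ can be taken constant. Fixed privacy parameters then give a constant $\sigma_t$.

Here $\Theta_T=H_T=0$, while $\gamma_t=N$ at every even time. The slow-variation hypothesis of [1] fails, and (5) gives only $\mathcal O(T)$. With $\beta_t=t^{-1/2}$, Corollary 1 gives $R_{i,T}=\mathcal O(T^{3/4})$.

## 5. Conclusion

Under Assumptions 1–3, the regret bound of [1] follows from telescoping one potential, which adds the tracking error to the scaled squared distance from equilibrium. The negative square in the projection inequality pays for the tracking error caused by moving constraints. Their motion therefore needs to enter the bound only through the motion of the equilibrium.
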